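\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dxi}{\partial_\xi}

\title[Sharp boundary penalties for the Burgers equation]{A one-neuron counterexample and sharp boundary penalties for PINN error estimates for the viscous Burgers equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

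\begin{document}

\begin{abstract}
For the heat equation, a physics-informed loss that measures the boundary error in $H^{1/2,1/4}$ controls the error in the energy norm. Akram, Gautam, Verma and Mohan stated the same estimate for the scalar viscous Burgers equation in two and three dimensions. We show that in three dimensions it cannot hold with a constant independent of the network. On the unit cube with zero data, there are networks with a single $\tanh$ neuron whose loss tends to zero while their error tends to infinity. With unrestricted width, the same happens on every bounded convex or $C^2$ domain, for all $H^1_0$ initial data and $L^2$ forcing. The missing term is the cube of the $L^3$ norm of the boundary error. Adding it gives an error estimate that needs no smallness and no a priori bound on the network. Up to the interior and initial residuals, this estimate is two-sided when the boundary error is supported in a small patch transversal to the direction of convection. For networks of unrestricted width, we deduce that an $H^{s,s/2}$ penalty, $0<s<1$, controls the energy error exactly when $s\ge 1/2$ in two dimensions and $s\ge2/3$ in three. We also find the exact order of the worst-case error under a bound on the boundary values. Throughout, the viscosity is fixed and the loss is evaluated without quadrature error.
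\end{abstract}

\maketitle

\noindent\textbf{MSC Classification (2020).} 65M15 $\cdot$ 68T07 $\cdot$ 35K58 $\cdot$ 35B45.

\section{Introduction}

The viscous Burgers equation is the simplest model in which nonlinear transport competes with diffusion, and it has been a test problem for physics-informed neural networks (PINNs) since their introduction \cite{RPK}. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded domain that is convex or of class $C^2$, with boundary $\Gamma$. Fix $\nu,T>0$ and put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. For $u_0\in H^1_0(\Omega)$ and $f\in L^2(Q)$, we consider
\begin{equation}\label{eq:burg}
\left\{
\begin{aligned}
&\partial_tu-\nu\Delta u+u\,\dxi u=f\ \text{ in }Q,\\
&u=0\ \text{ on }\Sigma,\qquad u(0)=u_0\ \text{ in }\Omega,
\end{aligned}\right.
\end{equation}
where $\xi=(1,\dots,1)$ and $\dxi=\xi\cdot\nabla$.

\subsection{Motivation}
A network $y$ satisfies none of the conditions in \eqref{eq:burg} exactly, so each of them is penalized. Writing $\|\cdot\|$ for the norm of $L^2(\Omega)$, we set
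\begin{align}
J(y)&=\|\partial_ty-\nu\Delta y+y\,\dxi y-f\|_{L^2(Q)}^2+\|y(0)-u_0\|^2,\nonumber\\
\cL(y)&=J(y)+\|y\|_{H^{1/2,1/4}(\Sigma)}^2,\label{eq:loss}\\
\cE(w)&=\sup_{t\in[0,T]}\|w(t)\|^2+\nu\int_0^T\|\nabla w(t)\|^2dt.\nonumber
\end{align}
The main non-stationary result of Akram, Gautam, Verma and Mohan \cite[Theorem 5.1]{AGVM} states that a network $u_N$ satisfies
\begin{equation}\label{eq:claim}
\cL(u_N)\le\varepsilon^2\quad\Longrightarrow\quad\cE(u_N-u)\le C\varepsilon^2 .
\end{equation}
For the loss to certify the error, $C$ must not depend on $u_N$. The estimate is used in this sense in \cite[Theorem 5.4]{AGVM}, whose constant is said to depend only on the data. The proof of \eqref{eq:claim}, however, produces the Gronwall factor
\[
\exp\Big\{C\int_0^T\big(\|\nabla z\|^{\frac4{4-d}}+\|z\|_{L^\infty(\Omega)}^2\big)dt\Big\},
\]
where $z$ solves the heat equation with the boundary error as datum. This factor is not bounded in terms of the loss.

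Since $H^{1/2,1/4}(\Sigma)$ is the exact trace space of the linear energy theory, one might expect a better proof to remove the factor. In three dimensions this is impossible. Convection carries energy through the boundary with flux density $\frac13g^3\,\xi\cdot n$, where $g$ is the boundary value and $n$ is the normal. For $d=3$, the space $H^{1/2,1/4}(\Sigma)$ embeds in $L^{8/3}(\Sigma)$ but not in $L^3(\Sigma)$. This observation alone proves nothing, because the viscous flux could cancel the convective one. Our aim is to determine what the boundary error really contributes to the energy error.

\subsection{Literature survey}
For linear equations, the role of the boundary norm is well understood. An $L^2$ penalty controls only weak norms of the error, as oscillating harmonic functions show \cite{MZ,ZMM,TFZZ}. Bonito, DeVore, Petrova and Siegel \cite{BDPS} recovered $H^1$ control for elliptic problems by using the $H^{1/2}$ norm. Mishra and Khan \cite{MK} carried this program over to the heat equation on the cube, with the $H^{1/2,1/4}$ norm.

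For nonlinear equations, Mishra and Molinaro \cite{MM} bounded the $L^2$ error for one-dimensional viscous conservation laws, with constants that involve norms of the network. Biswas, Tian and Ulusoy \cite{BTU} treated the two-dimensional Navier--Stokes equations. The work \cite{AGVM} follows their approach and is the closest to ours. Lee \cite{Lee} used the $\tanh$ profile to show that the stability constant for a stationary one-dimensional Burgers shock grows exponentially as the viscosity tends to zero. In our examples, the viscosity and the exact solution are fixed.

Several of our tools are classical. The $\tanh$ travelling wave goes back to Bateman \cite{Bat}. The cubic energy flux is familiar in the design of stable inflow conditions; see Winters, Kopriva and Nordstr\"om \cite[Section 5]{WKN} for the one-dimensional inviscid equation. Our upper bound adapts Hopf's idea of confining a lifting to a layer where Hardy's inequality applies \cite{Hopf}. Here the thickness of the layer varies with the local size of the datum. Our lower bounds test the equation with functions of the solution, as in the entropy theory of boundary value problems \cite{BLN}. We are not aware of an earlier counterexample to \eqref{eq:claim}, or of earlier versions of the estimates in Section \ref{sec:error}.

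\subsection{Contributions}
Our results are the following.
\begin{itemize}
\item \textbf{A counterexample with one neuron.} On $(0,1)^3$ with zero data, we give explicit one-neuron networks $u_k$ with $\cL(u_k)\le Ck^{-1/2}$ and $\cE(u_k-u)\ge ck$ (Theorem \ref{th:neuron}). Thus fixing the architecture does not rescue \eqref{eq:claim}.

\item \textbf{A corrected estimate.} For $d\in\{2,3\}$, every network satisfies
\[
\cE(u_N-u)\le C\big(\cL(u_N)+\|u_N\|_{L^3(\Sigma)}^3\big),
\]
with $C$ independent of the network (Theorem \ref{th:upper}).

\item \textbf{Matching lower bounds.} On compact parts of $\Gamma$ that are transversal to $\xi$, the energy and the residual of a function control the $L^3$ norm of its trace (Theorem \ref{th:L3}). The three-dimensional heat equation has no such property. For any trial function whose boundary values are supported in a small transversal patch, the corrected estimate can be reversed up to the term $J$ (Corollary \ref{cor:two}).

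\item \textbf{The worst-case error.} Consider networks of arbitrary width with $\cL(u_N)\le\varepsilon^2$ and $|u_N|\le M$ on $\Sigma$, where $M\ge\varepsilon$. The supremum of $\cE(u_N-u)$ is of order
\[
\varepsilon^2+\varepsilon^3\quad(d=2),\qquad\qquad\varepsilon^2+M^{1/3}\varepsilon^{8/3}\quad(d=3)
\]
(Theorem \ref{th:worst}). Hence \eqref{eq:claim} holds uniformly for $d=2$ and $\varepsilon\le1$. For $d=3$, it fails for every domain and all data allowed in \eqref{eq:burg}.

\item \textbf{The sharp penalty.} For networks of arbitrary width, we determine which sums of an $H^{s,s/2}$ penalty, $0<s<1$, and an $L^q$ penalty control $\cE$ (Theorem \ref{th:threshold}). For $d=3$, the condition is that $s\ge2/3$, or that $s\ge1/2$ and $q\ge3$.
\end{itemize}
These results concern what the exact value of the loss can certify. We do not claim that a particular training algorithm finds the bad networks.

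\section{Functional setting and mathematical framework}

\subsection{Functional setting}
We denote the inner product of $L^2(\Omega)$ by $(\cdot,\cdot)$ and put $\delta(x)=\operatorname{dist}(x,\Gamma)$. Trial functions belong to
\[
X=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))\hookrightarrow C([0,T];H^1(\Omega)),
\]
in which $C^\infty(\overline Q)$ is dense. Problem \eqref{eq:burg} has a unique solution $u\in X$ \cite[Theorem 4.6]{AGVM}. This also follows from Lemma \ref{lem:exist} and Theorem \ref{th:upper} below. Unless stated otherwise, positive constants $c,C$ depend only on $\Omega$, $\nu$, $T$, $\|u\|_X$ and the exponents of the spaces involved. We write $a\simeq b$ if $cb\le a\le Cb$.

For $0<s<1$, let
\[
\cH^s=H^{s,s/2}(\Sigma)=L^2(0,T;H^s(\Gamma))\cap H^{s/2}(0,T;L^2(\Gamma)),
\]
with the norm given by
\begin{equation}\label{eq:norm}
\|g\|_{\cH^s}^2=\|g\|_{L^2(0,T;H^s(\Gamma))}^2+\int_0^T\!\!\int_0^{T-\tau}\|g(t+\tau)-g(t)\|_{L^2(\Gamma)}^2\,dt\,\frac{d\tau}{\tau^{1+s}} .
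\end{equation}
The trace map is continuous from $X$ into $\cH^s$ and into $L^3(\Sigma)$. The functionals $J$, $\cL$ and $\cE$ are continuous on $X$.

Let $\cF$ be the linear span of the functions $\tanh(a\cdot x+bt+c)$ with $a\in\R^d$ and $b,c\in\R$. These are the networks with one hidden layer of arbitrary width. Every smooth function on $\R^{d+1}$ is a limit of elements of $\cF$ in $C^2(\overline Q)$ \cite[Theorem 4.1]{Pin}.

\subsection{Some useful inequalities}
Since $\Omega$ is a Lipschitz domain, Hardy's inequality holds \cite[Section 1.4.4]{Gri}:
\begin{equation}\label{eq:hardy}
\|v/\delta\|\le C_H\|\nabla v\|\quad\text{for all }v\in H^1_0(\Omega).
\end{equation}
We also need the parabolic Sobolev embedding
\begin{equation}\label{eq:sob}
\cH^s\hookrightarrow L^q(\Sigma),\qquad\frac1q=\frac12-\frac s{d+1}.
\end{equation}
To see it, extend in time and flatten the boundary locally. By Plancherel's theorem, $\cH^s$ then embeds in $H^{s/(d+1)}(\R;H^{s(d-1)/(d+1)}(\R^{d-1}))$, and the usual Sobolev inequality applies in each variable.

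Finally, let $y\in X$ have residual $R=\partial_ty-\nu\Delta y+y\,\dxi y-f$. The error $w=y-u$ has the same trace on $\Sigma$ as $y$, and it solves
\begin{equation}\label{eq:w}
\partial_tw-\nu\Delta w+w\,\dxi w=F
\end{equation}
with $F=R-\dxi(uw)$. The embeddings $H^2(\Omega)\hookrightarrow L^\infty(\Omega)$ and $H^1(\Omega)\hookrightarrow L^4(\Omega)$ give
\begin{equation}\label{eq:F}
\|F\|\le\|R\|+C\|u\|_{H^2(\Omega)}\|w\|_{H^1(\Omega)},\qquad
\|F\|_{L^1(0,T;L^2(\Omega))}^2\le C\big(J(y)+\cE(w)\big).
\end{equation}

\section{A counterexample with one neuron}

A planar viscous shock is both an exact solution of the Burgers equation and a single $\tanh$ neuron. We let a strong shock enter the cube through a vertex just before the final time.

\begin{Theorem}\label{th:neuron}
Let $\Omega=(0,1)^3$, $u_0=0$ and $f=0$, so that $u=0$. For $k\in\mathbb N$, put $A=k^8$, $L=k^{-5}$ and
\[
u_k(x,t)=A-A\tanh\Big(\frac A{2\nu}\big(x_1+x_2+x_3+3A(T-t)-L\big)\Big).
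\]
Then $\partial_tu_k-\nu\Delta u_k+u_k\dxi u_k=0$, and for all large $k$,
\[
\cL(u_k)\le Ck^{-1/2},\qquad\|u_k(T)\|^2\ge\frac k6,\qquad\nu\int_0^T\|\nabla u_k\|^2dt\ge ck .
\]
\end{Theorem}

\begin{proof}
Put $S=x_1+x_2+x_3$ and $P=AL/\nu$. Take $k$ so large that $P\ge1$, $2L\le1$ and $L/A\le T$. We have
\[
u_k=Ah(\zeta),\qquad\zeta=\frac{S+3A(T-t)}L\ge0,\qquad h(\zeta)=\frac2{1+e^{P(\zeta-1)}} .
\]
The profile satisfies $h'=-\frac P2h(2-h)$ and $h''=P(h-1)h'$. Therefore
\[
\partial_tu_k+u_k\dxi u_k=\frac{3A^2}L(h-1)h'=\frac{3\nu A}{L^2}h''=\nu\Delta u_k .
\]
Moreover, $0<h\le2e^{1-\zeta}$ and $0<-h'\le P/2$. An integration by parts gives
\begin{equation}\label{eq:hprime}
\int_0^\infty(h')^2\zeta^2d\zeta\le\frac P2\int_0^\infty(-h')\zeta^2d\zeta=P\int_0^\infty h\zeta\,d\zeta\le CP .
\end{equation}

\noindent\textbf{The loss.} At $t=0$ we have $\zeta\ge3AT/L$, so $\|u_k(0)\|^2\le CA^2e^{-6AT/L}\le Ck^{-1/2}$. On each of the six faces, the image of surface measure under $S$ has density at most $S$. Thus every measurable $\Phi\ge0$ satisfies
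\[
\int_\Gamma\Phi(S/L)\le6L^2\int_0^\infty\Phi(\zeta)\zeta\,d\zeta,\qquad
\int_\Sigma\Phi(\zeta)\le\frac{L^3}A\int_0^\infty\Phi(\zeta)\zeta^2d\zeta .
\]
Together with \eqref{eq:hprime}, this yields
\begin{equation}\label{eq:three}
\int_\Gamma u_k(T)\le CAL^2,\qquad\|u_k\|_{L^2(\Sigma)}^2\le CAL^3,\qquad\|\nabla u_k\|_{L^2(\Sigma)}^2\le CA^2L^2 .
\end{equation}
By interpolation between $L^2(\Gamma)$ and $H^1(\Gamma)$,
\[
\|u_k\|_{L^2(0,T;H^{1/2}(\Gamma))}^2\le C(AL^3)^{1/2}(A^2L^2)^{1/2}=CA^{3/2}L^{5/2}.
\]
Next, $u_k$ increases in $t$ and takes values in $(0,2A)$. Hence
\[
\int_0^{T-\tau}|u_k(x,t+\tau)-u_k(x,t)|^2dt\le2A\tau\,u_k(x,T).
\]
The first two bounds in \eqref{eq:three} now give
\[
\int_0^{T-\tau}\|u_k(t+\tau)-u_k(t)\|_{L^2(\Gamma)}^2dt\le CA^2L^2\min\{\tau,L/A\}.
\]
The integral of the right-hand side against $\tau^{-3/2}d\tau$ is at most $CA^{3/2}L^{5/2}$. Since $A^{3/2}L^{5/2}=k^{-1/2}$, the bound on $\cL(u_k)$ follows.

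\smallskip
\noindent\textbf{The error.} For $0<a\le1$, the set $\Omega\cap\{S<a\}$ has volume $a^3/6$. Since $u_k(T)\ge A$ where $S<L$, we get $\|u_k(T)\|^2\ge A^2L^3/6=k/6$.

Now let $0<T-t<L/(6A)$. The condition $1<\zeta<1+1/P$ says that $S$ lies in a certain subinterval of $[L/2,2L]$ of length $L/P$. It therefore defines a subset of $\Omega$ of volume at least $L^3/(8P)$. On this set $|h'|\ge cP$, so
\[
\nu\int_0^T\|\nabla u_k\|^2dt\ge c\nu\,\frac{A^2P^2}{L^2}\cdot\frac{L^3}P\cdot\frac LA=cA^2L^3=ck.\qedhere
\]
\end{proof}

\begin{Remark}[Other architectures and stability]
As $\eta\to0$, the function $\eta^{-1}\tanh(\eta a)$ converges to $a$ in $C^2$ on bounded intervals. So $u_k$ is a limit in $C^2(\overline Q)$ of networks of any fixed fully connected $\tanh$ architecture with at least one hidden layer and an affine output. The three bounds in Theorem \ref{th:neuron} therefore hold, with other constants, in every such architecture. Comparing $u_k$ with the zero network shows that the stability estimate \cite[Theorem 5.4]{AGVM} also fails for $d=3$.
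\end{Remark}

\section{Solvability and lifting for non-homogeneous boundary data}

\subsection{Solvability and approximation}
We first show that networks can realize any smooth boundary error that vanishes initially, with $J$ as small as we wish. The existence statement is a special case of \cite[Theorem 4.8]{AGVM}. We include a short proof.

\begin{Lemma}\label{lem:exist}
Let $G\in C^\infty(\overline Q)$ with $G(\cdot,0)=0$. There is $y\in X$ such that $J(y)=0$ and $y=G$ on $\Sigma$. Moreover, there are $y_n\in\cF$ such that $y_n\to y$ in $X$ and $y_n\to G$ uniformly on $\Sigma$.
\end{Lemma}

\begin{proof}
In this proof, constants may depend on $G$, $f$ and $u_0$. Put $h=f-\partial_tG+\nu\Delta G-G\dxi G$. We seek $y=G+v$, where $v\in X$ solves the following problem with $\lambda=1$:
\begin{equation}\label{eq:hom}
\partial_tv-\nu\Delta v=\lambda\big(h-v\,\dxi v-\dxi(Gv)\big),\qquad v|_\Sigma=0,\qquad v(0)=\lambda u_0 .
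\end{equation}
The Dirichlet Laplacian has domain $H^2(\Omega)\cap H^1_0(\Omega)$ \cite{Gri}. Hence the solution operator of the heat equation is bounded from $L^2(Q)\times H^1_0(\Omega)$ to $X$. By the Aubin--Lions--Simon lemma \cite{Sim}, $X$ embeds compactly in $C([0,T];L^4(\Omega))\cap L^2(0,T;W^{1,4}(\Omega))$. So the right-hand side of the equation in \eqref{eq:hom} is a continuous compact map from $X$ to $L^2(Q)$. By Schaefer's fixed point theorem, it suffices to bound the solutions of \eqref{eq:hom} in $X$, uniformly in $\lambda\in[0,1]$.

Test \eqref{eq:hom} with $v^3$ and put $V=v^2$. The term $(v\,\dxi v,v^3)$ vanishes, and $(\dxi(Gv),v^3)=\frac34(\dxi G,v^4)$. Thus
\begin{align*}
\frac14\frac d{dt}\|V\|^2+\frac{3\nu}4\|\nabla V\|^2&\le C\|V\|^2+\|h\|\,\|V\|^{1/2}\|V\|_{L^4(\Omega)}\\
&\le\frac{3\nu}4\|\nabla V\|^2+C(1+\|h\|^2)(1+\|V\|^2).
\end{align*}
Gronwall's inequality bounds $v$ in $L^\infty(0,T;L^4(\Omega))$. Since $H^2(\Omega)$ embeds compactly in $W^{1,4}(\Omega)$, for every $\eta>0$ we get
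\[
\|v\,\dxi v+\dxi(Gv)\|\le C\|v\|_{W^{1,4}(\Omega)}\le\eta\|v\|_{H^2(\Omega)}+C_\eta\|v\| .
\]
For small $\eta$, the linear estimate gives the required bound in $X$.

To construct $y_n$, extend $v$ in time by reflection and mollify in $t$. This approximates $y$ in $X$ by elements of $H^1(0,T;H^2(\Omega))$ that equal $G$ on $\Sigma$. That space embeds in both $X$ and $C(\overline Q)$, and smooth functions are dense in it. Finally, smooth functions are limits of networks in $C^2(\overline Q)$.
\end{proof}

\subsection{A truncated lifting}
The next lemma replaces the lifting by the heat equation. The new lifting is nonlinear in $g$: where $|g|$ is large, it decays within a distance of order $1/|g|$ from the boundary.

\begin{Lemma}\label{lem:lift}
Let $g$ be Lipschitz on $\overline\Sigma$ and let $\kappa>0$. There is a Lipschitz function $z$ on $\overline Q$ such that $z=g$ on $\Sigma$, $|z|\le\kappa/\delta$ in $Q$, and
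\[
\sup_{t\in[0,T]}\|z(t)\|^2+\int_Q\big(|\nabla z|^2+\delta^2|\partial_tz|^2+z^4\big)\le C_\kappa\big(\|g\|_{\cH^{1/2}}^2+\|g\|_{L^3(\Sigma)}^3\big).
\]
\end{Lemma}

\begin{proof}
\textbf{Step 1: the half-space.} Let $h$ be Lipschitz with compact support in $\R^{d-1}\times\R$. Define $Z(x',r,t)$ for $r\ge0$ through its Fourier transform in $(x',t)$:
\[
\widehat Z(\eta,r,\tau)=\mu\,\widehat h(\eta,\tau),\qquad\mu=e^{-r^2|\eta|^2-r^4\tau^2}.
\]
Thus $Z$ is a Gaussian average of $h$, at scale $r$ in $x'$ and at scale $r^2$ in $t$. It is Lipschitz for bounded $r$, and it equals $h$ at $r=0$. With $\lambda=|\eta|+|\tau|^{1/2}$, we have $(|\eta|+r|\tau|)\mu+|\partial_r\mu|\le C\lambda e^{-r\lambda}$. Plancherel's theorem gives
\[
\int\big(|\nabla Z|^2+r^2|\partial_tZ|^2\big)dx'dr\,dt\le C\int\lambda|\widehat h|^2d\eta\,d\tau\le C\|h\|_{H^{1/2,1/4}}^2 .
\]
For each $t$, the Fourier transform of $Z(\cdot,r,t)$ in $x'$ is bounded in modulus by
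\[
C\int_\R e^{-b^2}\,|\widehat h(\eta,b/r^2)|\,r^{-2}\,db .
\]
Apply Minkowski's inequality in $L^2(d\eta\,dr)$, and then substitute $\tau=b/r^2$ in the integral over $r$. This gives
\[
\|Z(t)\|_{L^2(dx'dr)}\le C\Big(\int_\R e^{-b^2}|b|^{-3/4}db\Big)\big\||\tau|^{1/4}\widehat h\big\|_{L^2}\le C\|h\|_{H^{1/2,1/4}} .
\]
The function $h^*=\sup_{r>0}|Z(\cdot,r,\cdot)|$ is dominated by the iterated Hardy--Littlewood maximal function of $h$ in $x'$ and $t$. Hence $\|h^*\|_{L^3}\le C\|h\|_{L^3}$. For any $b>0$, it follows that
\[
\int\min\{|Z|,b/r\}^4dx'dr\,dt\le\frac{4b}3\int(h^*)^3dx'dt\le Cb\|h\|_{L^3}^3 .
\]

\noindent\textbf{Step 2: the domain.} Extend $g$ in time by even reflection and a cut-off, and split it by a partition of unity subordinate to finitely many Lipschitz graph charts. These operations are bounded in $H^{1/2,1/4}$ and in $L^3$. In each chart, apply Step 1 with $r$ the height above the graph. Multiply the result by a spatial cut-off that is supported in the chart and equals one on the support of the corresponding piece of $g$. On the support of this cut-off, $r\simeq\delta$. The sum of the pieces, again denoted by $Z$, is Lipschitz on $\overline Q$, equals $g$ on $\Sigma$, and satisfies
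\begin{equation}\label{eq:Z}
\begin{gathered}
\sup_t\|Z(t)\|^2+\int_Q\big(|\nabla Z|^2+\delta^2|\partial_tZ|^2\big)\le C\|g\|_{\cH^{1/2}}^2,\\
\int_Q\min\{|Z|,\kappa/\delta\}^4\le C_\kappa\|g\|_{L^3(\Sigma)}^3 .
\end{gathered}
\end{equation}
For the second bound, we used that $a\mapsto\min\{|a|,\kappa/\delta\}$ is subadditive.

\smallskip
\noindent\textbf{Step 3: truncation.} Put $z=\max\{-\kappa/\delta,\min\{Z,\kappa/\delta\}\}$. As $Z$ is bounded, $z$ is Lipschitz and agrees with $Z$ near $\Sigma$. Where $|z|=\kappa/\delta$, we have $|\nabla(\kappa/\delta)|\le z^2/\kappa$. So, almost everywhere,
\[
|z|=\min\{|Z|,\kappa/\delta\},\qquad|\partial_tz|\le|\partial_tZ|,\qquad|\nabla z|\le|\nabla Z|+z^2/\kappa .
\]
The result follows from \eqref{eq:Z}.
\end{proof}

\section{Two-sided error estimates for the non-stationary equation}\label{sec:error}

\subsection{The upper bound}

\begin{Theorem}\label{th:upper}
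Let $d\in\{2,3\}$. For every $y\in X$,
\[
\cE(y-u)\le C\big(\cL(y)+\|y\|_{L^3(\Sigma)}^3\big).
\]
\end{Theorem}

\begin{proof}
Both sides are continuous on $X$, so we may assume that $y\in C^\infty(\overline Q)$. Let $z$ be the lifting of $y|_\Sigma$ given by Lemma \ref{lem:lift} with $\kappa=\nu/(4\sqrt d\,C_H)$. Put $w=y-u$ and $v=w-z$. Then $v\in L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega))$. Since $(v^2,\dxi v)=0$, we have
\[
(w\,\dxi w,v)=-\tfrac12(w^2,\dxi v)=-(zv,\dxi v)-\tfrac12(z^2,\dxi v).
\]
Testing \eqref{eq:w} with $v$ therefore gives
\begin{align*}
\frac12\frac d{dt}\|v\|^2+\nu\|\nabla v\|^2&=(zv,\dxi v)+\tfrac12(z^2,\dxi v)-(\partial_tz,v)-\nu(\nabla z,\nabla v)+(F,v)\\
&=:I_1+\dots+I_5 .
\end{align*}
By \eqref{eq:hardy} and the choice of $\kappa$,
\[
|I_1|\le\sqrt d\,\kappa\|v/\delta\|\,\|\nabla v\|\le\frac\nu4\|\nabla v\|^2 .
\]
Using \eqref{eq:hardy} again for $I_3$, we obtain
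\[
|I_2|+|I_3|+|I_4|\le\frac\nu8\|\nabla v\|^2+C\big(\|z\|_{L^4(\Omega)}^4+\|\delta\,\partial_tz\|^2+\|\nabla z\|^2\big).
\]
From \eqref{eq:F} and Poincar\'e's inequality,
\[
|I_5|\le\frac\nu8\|\nabla v\|^2+\|R\|^2+\|z\|_{H^1(\Omega)}^2+C\big(1+\|u\|_{H^2(\Omega)}^2\big)\|v\|^2 .
\]
The coefficient of $\|v\|^2$ is integrable in time and does not involve $y$. Also, $\|v(0)\|^2\le2J(y)+2\|z(0)\|^2$. Gronwall's inequality and Lemma \ref{lem:lift} give the asserted bound for $\cE(v)$. The same lemma gives it for $\cE(z)$, and $\cE(w)\le2\cE(v)+2\cE(z)$.
\end{proof}

\subsection{Lower bounds}

\begin{Definition}\label{def:patch}
A point $p\in\Gamma$ is \emph{non-characteristic} if the following holds for one of the vectors $e=\pm\xi/\sqrt d$. Writing $x=x'+x_ee$ with $x'\perp e$, there are a Lipschitz function $\gamma$ on $e^\perp$ and an open ball $U$ centred at $p$ such that
\[
\Omega\cap U=\{x\in U:x_e>\gamma(x')\}.
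\]
The set of such points is denoted by $\Gamma_*$. For $p\in\Gamma_*$, we fix $\ell>0$ so small that
\[
V_p=\{x:|x'-p'|\le2\ell,\ 0\le x_e-\gamma(x')\le\ell\}\subset U,
\]
and we define the patch $\Gamma_p=\{x'+\gamma(x')e:|x'-p'|<\ell\}$.
\end{Definition}

The set $\Gamma_*$ is never empty. For a $C^2$ domain, it contains every point where $\xi\cdot n\ne0$. For a convex domain, it contains both endpoints of every chord parallel to $\xi$ that meets $\Omega$.

In the next two theorems, $w\in X$ is arbitrary and $F$ is defined by \eqref{eq:w}. We write
\[
g=w|_\Sigma,\qquad\cN=\cE(w)+\|F\|_{L^1(0,T;L^2(\Omega))}^2 .
\]

\begin{Theorem}[Cubic trace estimate]\label{th:L3}
Let $d\in\{2,3\}$ and $w\in X$.
\begin{itemize}
\item[(i)] If $K\subset\Gamma_*$ is compact, then $\|g\|_{L^3(K\times(0,T))}^3\le C_K(\cN+\cN^{3/2})$.
\item[(ii)] If $p\in\Gamma_*$ and $g=0$ outside $\Gamma_p\times(0,T)$, then $\|g\|_{L^3(\Sigma)}^3\le C_p\,\cN$.
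\end{itemize}
\end{Theorem}

\begin{proof}
In case (i), a finite covering reduces the claim to a compact set $K\subset\Gamma_p$. We then choose $\phi\in C^1(\overline\Omega;[0,1])$ with $\phi=1$ on $K+[0,\ell]e$ and $\phi=0$ on $\Gamma\setminus\Gamma_p$. In case (ii), we take $K=\Gamma_p$ and $\phi\equiv1$. In both cases, $\phi g=0$ outside $\Gamma_p\times(0,T)$. Constants in this proof may depend on $p$ and $\phi$.

\smallskip
\noindent\textbf{Step 1: the multiplier.} Define a Lipschitz function $\rho$ on $\overline\Omega$ by
\[
\rho(x)=\min\big\{\ell,\ x_e-\gamma(x')+(|x'-p'|-\ell)_+\big\}\ \text{ in }V_p,\qquad\rho=\ell\ \text{ elsewhere}.
\]
Then $\rho(x+re)=r$ for $x\in\Gamma_p$ and $0\le r\le\ell$. With $O=\{x\in\Omega:\rho<\ell\}$, we have
\begin{equation}\label{eq:rho}
\dxi\rho=\pm\sqrt d\,\mathbf 1_O,\qquad|\nabla\rho|\le C\mathbf 1_O\quad\text{a.e. in }\Omega,
\end{equation}
where the sign is fixed by the choice of $e$. For $a\in\R$ and $r\ge0$, let
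\[
\Psi(a,r)=\min\{|a|,ra^2\},\qquad H(a,r)=\int_0^a\Psi(b,r)\,db,\qquad\Pi(a,r)=\int_0^ab\,\Psi(b,r)\,db .
\]
Explicitly, $\Pi=ra^4/4$ if $r|a|\le1$, and $\Pi=|a|^3/3-1/(12r^3)$ otherwise. So $\Pi$ is of class $C^1$, and
\begin{equation}\label{eq:Pi}
|H|\le\frac{a^2}2,\qquad0\le\Pi\le\frac{|a|^3}3,\qquad\partial_r\Pi=\frac14\min\{|a|,1/r\}^4 .
\end{equation}
From now on, $\Psi$, $H$ and $\Pi$ are evaluated at $(w,\rho)$, and $m=\min\{|w|,1/\rho\}$. For a.e.\ $t$, we have $w(t)\in H^2(\Omega)\subset C(\overline\Omega)$, and the chain rule gives
\begin{equation}\label{eq:chain}
\Psi\,w\,\dxi w=\dxi(\Pi)-\tfrac14m^4\,\dxi\rho,\qquad|\nabla(\Psi)|\le2|\nabla w|+m^2|\nabla\rho| .
\end{equation}
Both $\phi\Psi$ and $\phi\Pi$ belong to $H^1_0(\Omega)$, because $\rho=0$ on $\Gamma_p$ and $\phi g=0$ on the rest of $\Gamma$.

\smallskip
\noindent\textbf{Step 2: an estimate in the boundary layer.} Testing \eqref{eq:w} with $\phi\Psi$ and using the identity in \eqref{eq:chain}, we obtain
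\[
\frac14\int_Q\phi\,m^4\,\dxi\rho=\Big[\int_\Omega\phi H\Big]_{t=0}^{t=T}+\nu\int_Q\nabla w\cdot\nabla(\phi\Psi)-\int_Q\Pi\,\dxi\phi-\int_QF\phi\Psi .
\]
Let $I=\int_0^T\!\int_O\phi\,m^4$, which is finite since $w\in L^4(Q)$. By \eqref{eq:rho}, the left-hand side has modulus $\sqrt d\,I/4$. We estimate the right-hand side by \eqref{eq:rho}--\eqref{eq:chain} and $\Psi\le|w|$, and find
\[
I\le C\cN+C\cN^{1/2}I^{1/2}+C\int_Q|\dxi\phi|\,|w|^3 .
\]
The last integral vanishes in case (ii). In case (i), it is at most
\[
C\int_0^T\|w\|^{3/2}\|w\|_{H^1(\Omega)}^{3/2}dt\le C\cN^{3/2}.
\]
By Young's inequality, $I\le C(\cN+\cN^{3/2})$ in case (i), and $I\le C\cN$ in case (ii).

\smallskip
\noindent\textbf{Step 3: passage to the trace.} For a.e.\ $(x,t)\in K\times(0,T)$, the function $r\mapsto w(x+re,t)$ belongs to $H^1(0,\ell)$. Put $a=|g(x,t)|$. We claim that
\begin{equation}\label{eq:line}
a^3\le\frac{a^2}\ell+16\int_0^\ell\big(m^4+|\nabla w|^2\big)(x+re,t)\,dr .
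\end{equation}
This is clear if $a\le1/\ell$, so let $a>1/\ell$. If $|w(x+re,t)|\ge a/2$ for all $r\in(0,1/a)$, then $m\ge a/2$ on this interval, and $\int_0^\ell m^4dr\ge a^3/16$. Otherwise, $w$ changes by at least $a/2$ over a length of at most $1/a$. The Cauchy--Schwarz inequality then gives $\int_0^\ell|\nabla w|^2dr\ge a^3/4$. This proves \eqref{eq:line}.

Integrate \eqref{eq:line} over $K\times(0,T)$. Since $\phi=1$ on $K+[0,\ell]e$ and $\|g\|_{L^2(\Sigma)}^2\le C\cE(w)$, we get $\|g\|_{L^3(K\times(0,T))}^3\le C(I+\cN)$. Step 2 completes the proof.
\end{proof}

We next recover the $\cH^{1/2}$ norm of the trace. The linear argument bounds $\partial_tw$ in $L^2(0,T;H^{-1}(\Omega))$. Here that would require a bound for $w$ in $L^4(Q)$, which the energy does not give when $d=3$. Instead, we truncate $w$ at height $1/r$ on each spatial scale $r$.

\begin{Theorem}\label{th:H}
Let $d\in\{2,3\}$. Every $w\in X$ satisfies $\|g\|_{\cH^{1/2}}^2\le C\big(\cN+\|g\|_{L^3(\Sigma)}^3\big)$.
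\end{Theorem}

\begin{proof}
The trace theorem bounds the first term in \eqref{eq:norm}, with $s=1/2$, by $C\cE(w)$. In the second term, substitute $\tau=r^2$. For any fixed $r_0>0$, the range $r\ge r_0$ contributes at most $C\|g\|_{L^2(\Sigma)}^2\le C\cE(w)$. It thus suffices to estimate
\begin{equation}\label{eq:goal}
\int_{\Gamma'}\int_0^{r_0}\!\!\int_0^{T-r^2}|g(x,t+r^2)-g(x,t)|^2\,dt\,\frac{dr}{r^2}\,dS(x)
\end{equation}
for the members $\Gamma'$ of a finite covering of $\Gamma$ by Lipschitz graphs.

We choose $r_0<\sqrt T$, the covering, and a small ball $B\subset\R^d$ of inward directions for each $\Gamma'$, with the following property. The map $(x,r)\mapsto x+rb$ is a bi-Lipschitz embedding of $\Gamma'\times(0,r_0)$ in $\Omega$, uniformly in $b\in B$. For a function $h\ge0$ on $\Omega$, put $\langle h\rangle(x,r)=\int_Bh(x+rb)\,db$. Then
\begin{equation}\label{eq:avg}
\langle h\rangle^2\le C\langle h^2\rangle,\qquad\int_{\Gamma'}\int_0^{r_0}\langle h\rangle\,dr\,dS\le C\int_\Omega h .
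\end{equation}
Let $\psi\in C_c^\infty(B)$ be non-negative with integral one. Let $\beta$ be smooth and odd, with $0\le\beta'\le1$, $\beta(a)=a$ for $|a|\le1$, and $\beta'(a)=0$ for $|a|\ge2$. Put $\beta_r(a)=\beta(ra)/r$ and
\[
W(x,r,t)=\int_B\psi(b)\,\beta_r\big(w(x+rb,t)\big)\,db,\qquad\text{so that }|W|\le\frac2r .
\]

\noindent\textbf{Step 1: $W$ is close to $g$.} Since $\beta_r$ is $1$-Lipschitz,
\[
|g-W|\le|g|\,\mathbf 1_{\{r|g|>1\}}+C\int_0^r\langle|\nabla w|\rangle(x,\sigma,t)\,d\sigma .
\]
We have $\int_{1/|g|}^\infty g^2r^{-2}dr=|g|^3$. For the second term, we use the one-dimensional Hardy inequality and \eqref{eq:avg}. This gives
\begin{equation}\label{eq:close}
\int_{\Gamma'}\int_0^{r_0}\!\!\int_0^T|g-W|^2\,dt\,\frac{dr}{r^2}\,dS\le C\big(\|g\|_{L^3(\Sigma)}^3+\cE(w)\big).
\end{equation}

\noindent\textbf{Step 2: time increments of $W$.} By \eqref{eq:w},
\[
\partial_tW=\int_B\psi(b)\big[\beta_r'(w)(\nu\Delta w-w\,\dxi w+F)\big](x+rb,t)\,db .
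\]
Integrate the viscous term by parts in $b$. Since $|\beta_r''|\le Cr$ and $|a\beta_r'(a)|\le2/r$, we get
\[
|\partial_tW|\le C\big(r^{-1}\langle|\nabla w|\rangle+r\langle|\nabla w|^2\rangle+\langle|F|\rangle\big).
\]
Put $D=\int_t^{t+r^2}\langle|\nabla w|^2\rangle\,dt'$ and $Y=\int_t^{t+r^2}\langle|F|\rangle\,dt'$. Using the Cauchy--Schwarz inequality, the bound $|W|\le2/r$, and $\min\{1/r,rD\}\le D^{1/2}$, we find
\[
|W(x,r,t+r^2)-W(x,r,t)|\le C\min\big\{1/r,\ D^{1/2}+rD+Y\big\}\le C(D^{1/2}+Y).
\]
Each time $t'$ belongs to $(t,t+r^2)$ for a set of $t$ of measure at most $r^2$. Integrate over the domain in \eqref{eq:goal}, using Fubini's theorem for $D$ and Minkowski's inequality in $t'$ for $Y$. By \eqref{eq:avg},
\[
\iiint D\,dt\,\frac{dr}{r^2}\,dS\le C\int_0^T\|\nabla w\|^2dt',\qquad
\Big(\iiint Y^2\,dt\,\frac{dr}{r^2}\,dS\Big)^{1/2}\le C\int_0^T\|F\|\,dt' .
\]
So \eqref{eq:goal}, with $W$ in place of $g$, is at most $C\cN$. Together with \eqref{eq:close}, this proves the theorem.
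\end{proof}

\begin{Corollary}[Two-sided estimate]\label{cor:two}
Let $d\in\{2,3\}$ and $p\in\Gamma_*$. If $y\in X$ vanishes on $(\Gamma\setminus\Gamma_p)\times(0,T)$, then
\[
\cE(y-u)+J(y)\simeq J(y)+\|y\|_{\cH^{1/2}}^2+\|y\|_{L^3(\Sigma)}^3,
\]
with constants that also depend on the patch $\Gamma_p$.
\end{Corollary}

\begin{proof}
One inequality is Theorem \ref{th:upper}. For the other, apply Theorems \ref{th:L3}(ii) and \ref{th:H} to $w=y-u$, and use \eqref{eq:F}.
\end{proof}

\begin{Remark}[Characteristic points]
One cannot take $K=\Gamma$ in Theorem \ref{th:L3}(i) in general. On $(0,1)^3$, the function
\[
w=k^{7/5}\exp\big(-k(x_1+x_2+2-2x_3)+6\nu k^2(t-T)\big)
\]
solves the heat equation and satisfies $\dxi w=0$, so $F=0$. As $k\to\infty$, it concentrates at the vertex $(0,0,1)$, with $\cE(w)\simeq k^{-1/5}$ and $\|w\|_{L^3(\Sigma)}^3\simeq k^{1/5}$.
\end{Remark}

\section{Optimality of the error estimates}

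We now combine the preceding results. Fix $p\in\Gamma_*$ and a function $\chi\in C_c^\infty(\R^{d+1};[0,1])$ that equals one near the origin. Put
\[
G_r(x,t)=\chi\Big(\frac{x-p}r,\frac{t-T/2}{r^2}\Big).
\]
Choose $r_1\in(0,1)$ so that, for $0<r\le r_1$, the function $G_r$ vanishes near $t=0$ and $t=T$, and its trace is supported in $\Gamma_p\times(0,T)$. For $1\le q<\infty$ and $0<s<1$, we then have
\begin{equation}\label{eq:bump}
\|G_r\|_{L^q(\Sigma)}^q\simeq r^{d+1},\qquad\|G_r\|_{\cH^s}^2\simeq r^{d+1-2s}.
\end{equation}
The first relation is immediate. In the second, the upper bound follows by interpolation from $|\nabla G_r|\le Cr^{-1}$ and $|\partial_tG_r|\le Cr^{-2}$. The lower bound follows from the first relation and \eqref{eq:sob}.

\subsection{The worst-case error}
Define
\[
\cW(\varepsilon,M)=\sup\big\{\cE(u_N-u):u_N\in\cF,\ \cL(u_N)\le\varepsilon^2,\ \|u_N\|_{L^\infty(\Sigma)}\le M\big\}.
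\]

\begin{Theorem}\label{th:worst}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be bounded and either convex or of class $C^2$. Let $u_0\in H^1_0(\Omega)$ and $f\in L^2(Q)$. For all $0<\varepsilon\le M<\infty$,
\[
\cW(\varepsilon,M)\simeq\varepsilon^2+M^{1-2/d}\varepsilon^{2+2/d}.
\]
In particular, if $d=3$, then for every $\varepsilon>0$ the energy error is unbounded on the set $\{u_N\in\cF:\cL(u_N)\le\varepsilon^2\}$.
\end{Theorem}

\begin{proof}
By \eqref{eq:sob}, $\cH^{1/2}\hookrightarrow L^{2+2/d}(\Sigma)$. An admissible network therefore satisfies $\|u_N\|_{L^3(\Sigma)}^3\le CM^{1-2/d}\varepsilon^{2+2/d}$, and Theorem \ref{th:upper} gives the upper bound.

For the lower bound, take $r=r_1(\varepsilon/M)^{2/d}$ and $G=\theta MG_r$. By \eqref{eq:bump}, we can fix $\theta\in(0,1/2]$, independently of $\varepsilon$ and $M$, such that
\[
c\varepsilon^2\le\|G\|_{\cH^{1/2}}^2\le\frac{\varepsilon^2}2,\qquad\|G\|_{L^3(\Sigma)}^3\simeq M^3r^{d+1}\simeq M^{1-2/d}\varepsilon^{2+2/d}.
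\]
Let $y$ and $y_n$ be given by Lemma \ref{lem:exist}. Since $\cL(y)\le\varepsilon^2/2$ and $|G|\le M/2$, the networks $y_n$ are admissible for large $n$. As $J(y)=0$, Corollary \ref{cor:two} gives
\[
\cW(\varepsilon,M)\ge\lim_{n\to\infty}\cE(y_n-u)=\cE(y-u)\ge c\big(\varepsilon^2+M^{1-2/d}\varepsilon^{2+2/d}\big).
\]
The last assertion follows by letting $M\to\infty$.
\end{proof}

\begin{Remark}
Let $d=3$, $\varepsilon\to0$ and $M=M(\varepsilon)\ge\varepsilon$. On the class defining $\cW$, estimate \eqref{eq:claim} holds with a uniform constant if and only if $M=O(\varepsilon^{-2})$. Convergence in the energy norm is guaranteed if and only if $M=o(\varepsilon^{-8})$. For a given network in $\cF$, the sum of the absolute values of the output weights is a computable bound for $\|u_N\|_{L^\infty(\Sigma)}$.
\end{Remark}

\subsection{Penalties that control the energy error}
For $0<s<1$ and $1\le q\le\infty$, put
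\[
\cL_{s,q}(y)=J(y)+\|y\|_{\cH^s}^2+\|y\|_{L^q(\Sigma)}^2 .
\]
For $q\le2$, this is equivalent to the loss with the $H^{s,s/2}$ penalty alone.

\begin{Theorem}\label{th:threshold}
Let $\Omega$, $u_0$ and $f$ be as in Theorem \ref{th:worst}. Suppose that
\begin{equation}\label{eq:cond}
s\ge\frac12\qquad\text{and}\qquad\Big(s\ge\frac{d+1}6\ \text{ or }\ q\ge3\Big).
\end{equation}
Then $\cE(y-u)\le C\big(\cL_{s,q}(y)+\cL_{s,q}(y)^{3/2}\big)$ for all $y\in X$. If \eqref{eq:cond} fails, then there are networks $u_n\in\cF$ with $\cL_{s,q}(u_n)\to0$ and $\cE(u_n-u)\to\infty$.
\end{Theorem}

\begin{proof}
Under \eqref{eq:cond}, the embedding \eqref{eq:sob} gives $\cH^s\cap L^q(\Sigma)\hookrightarrow\cH^{1/2}\cap L^3(\Sigma)$. The estimate then follows from Theorem \ref{th:upper}.

Suppose that \eqref{eq:cond} fails. By Lemma \ref{lem:exist} and Corollary \ref{cor:two}, it suffices to find smooth functions $G$ that vanish at $t=0$, have traces supported in $\Gamma_p\times(0,T)$, and satisfy
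\[
\|G\|_{\cH^s}+\|G\|_{L^q(\Sigma)}\to0,\qquad\|G\|_{\cH^{1/2}}+\|G\|_{L^3(\Sigma)}\to\infty .
\]
If $s<(d+1)/6$ and $q<3$, choose $a$ with
\[
\frac{d+1}3<a<\min\Big\{\frac{d+1}2-s,\ \frac{d+1}q\Big\}.
\]
By \eqref{eq:bump}, the functions $G=r^{-a}G_r$ have the required properties as $r\to0$.

If $s<1/2$, choose $a\in(s/2,1/4)$ and take $G=k^{-a}G_{r_1}\sin(kt)$ with $k\to\infty$. Then $|G|\le k^{-a}$, and $\|G\|_{\cH^s}\le Ck^{s/2-a}$ by interpolation. For large $k$ and $\pi/(2k)\le\tau\le\pi/k$, the inner integral in \eqref{eq:norm} is at least $ck^{-2a}$. Hence $\|G\|_{\cH^{1/2}}^2\ge ck^{1/2-2a}\to\infty$.
\end{proof}

\end{document}
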